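# A sharp lower bound for the halfspace-relaxation projection method for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$ be closed convex sets and let $A$ be an $m\times n$ matrix. The halfspace-relaxation projection method of Qu and Xiu seeks $x\in C$ with $Ax\in Q$, using a convex function $c$ that describes $C\times Q$. In this paper we determine its worst-case order of convergence on strictly feasible problems for which $c$ satisfies a Hölder error bound, as every semialgebraic $c$ does. Suppose that $C\times Q$ contains a ball of radius $r$ centered at a point $(\hat x,A\hat x)$, and that the method starts within distance $R>r$ of this point. Put
$$d=\min\{n,\ \lceil R^2/r^2\rceil-1\}.$$
We construct polyhedral problems on which the error after $k$ iterations is at least $16^{-k^{1/d}}$ for all large $k$. We also prove that the error is always $O(\exp(-bk^{1/d}))$ for some $b>0$. Hence linear convergence is guaranteed in this class exactly when $n=1$ or $R\le\sqrt2\,r$.

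*Keywords:* Split feasibility problem; Halfspace-relaxation projection method; Subgradient projection; Lower bound; Rate of convergence

## 1. Introduction

In intensity-modulated radiation therapy, the beamlet intensities must respect the limits of the equipment, while the dose, which is a linear function of the intensities, must respect the prescription [6]. Requirements of this kind lead to the split feasibility problem (SFP) of Censor and Elfving [7]: given nonempty closed convex sets $C\subseteq\mathbb R^n$, $Q\subseteq\mathbb R^m$ and an $m\times n$ matrix $A$, find $x\in C$ such that $Ax\in Q$.

Byrne's CQ algorithm [5] solves the SFP by projecting onto $C$ and $Q$. Yang [18] replaced these sets by halfspaces, following Fukushima [8]. In [14], Qu and Xiu passed to the variable $z=(x,y)$, described $\Omega=C\times Q$ by one convex inequality $c(z)\le0$, and combined its linearization with a correction step of the kind used in [17]. They proved that the whole sequence converges to a solution whenever one exists, whichever function $c$ is chosen. They gave no rate. Li [11] later modified the step length.

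Methods based on subgradient projections are known to converge linearly under Slater-type conditions, which require $c$ to take a negative value [1,13]. This restricts the description as well as the set. For the reformulation in [14] the restriction is serious, because no differentiable convex function describing a product of two proper subsets can satisfy it (Proposition 2.1).

Less is known when only the set is assumed to have an interior point. Raik's theorem [2, Fact 1] shows that the steps of the subgradient projection iteration are then summable. Finite convergence can be forced by adding a suitable overshoot to each step [2], but this gives a different method. Under Hölder regularity, the analysis of Borwein, Li and Tam [4] gives rates of the form $O(k^{-p})$, and Liu and Lourenço [12] extended it to more general error bounds. These analyses derive the rate from the progress guaranteed in one step, or in a fixed number of steps.

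In this paper, we find the worst-case order of convergence of the method of [14] on strictly feasible problems with a Hölder error bound. It is determined by the angles between normals to $\Omega$, and the Hölder exponent affects only the constants. The results are as follows.

1. Suppose that, at some solution, $\Omega$ has $d$ normals that lie in the graph of $A$ and make obtuse angles with one another. Then, for a suitable $c$ and suitable starting points, the error is eventually at least $16^{-k^{1/d}}$. No choice of step lengths in $[0,2]$ avoids this. For every matrix $A$ there are polyhedral sets for which $d=n$.
2. Under strict feasibility alone, the constraint violation falls to $\varepsilon$ within $O(\log^d(1/\varepsilon))$ iterations, where $d=\min\{n,\lfloor R^2/r^2\rfloor\}$ and $R,r$ are as in the abstract. With a Hölder error bound, the same holds for the distance to the limit. The constants do not involve $n$ or $m$.
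3. For strictly feasible problems with a Hölder error bound, the optimal $d$ in the rate $\exp(-bk^{1/d})$ is $\min\{n,\lceil R^2/r^2\rceil-1\}$. It rises by one as $R/r$ passes each of $\sqrt2,\sqrt3,\dots,\sqrt n$.

For $A=0$, $Q=\mathbb R^m$ and $y^0=0$, the method reduces to Polyak's relaxed subgradient projection iteration [13], so the results cover that iteration too. In one dimension the unrelaxed iteration is Newton's method, and the logarithmic bound on the violation follows from Radzik's inequality [15]. Item 2 extends that bound to several dimensions. The influence of angles between normals on relaxation methods for linear inequalities was studied by Goffin [9].

Section 2 recalls the reformulation and the algorithm. Section 3 contains a counting argument and some estimates for relaxed projection steps. Section 4 proves the lower and upper bounds, and Section 5 gives examples showing that they match. Section 6 concludes the paper.

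## 2. The reformulation and the algorithm

Throughout, $\log$ is taken to base 2, $\mathbb B(z,r)$ is a closed ball, $t_+=\max\{t,0\}$, and $N_\Omega(z)$ is the normal cone to $\Omega$ at $z$. For $z=(x,y)$, let
$$f(z)=\tfrac12\|y-Ax\|^2,\qquad \Omega=C\times Q,\qquad L=\{(x,Ax)\mid x\in\mathbb R^n\}.$$
Solving the SFP amounts to finding a point of $\Omega^*=\Omega\cap L$. We write $P$ for the orthogonal projection onto the $n$-dimensional subspace $L$.

With $B=(-A,I)$ and $H=B^TB$, we have $\nabla f(z)=Hz$, $PH=HP=0$ and $\|H\|=1+\|A\|^2$. Since $BB^T=I+AA^T$, we also have $\|Bz\|\ge\|z-Pz\|$.

We always assume the following.

**(H1)** There are $\hat z\in L$ and $r>0$ with $\mathbb B(\hat z,r)\subseteq\Omega$. Equivalently, some $\hat x\in\operatorname{int}C$ has $A\hat x\in\operatorname{int}Q$.

**(H2)** $\Omega=\{z\mid c(z)\le0\}$, where $c:\mathbb R^{n+m}\to\mathbb R$ is convex.

We call (H1) strict feasibility. It does not imply $c(\hat z)<0$, as the next observation shows.

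**Proposition 2.1.** *If $C\ne\mathbb R^n$, $Q\ne\mathbb R^m$ and $c$ is differentiable, then $c\ge0$ everywhere.*

**Proof.** Take boundary points $x$ of $C$ and $y$ of $Q$, with nonzero outer normals $u$ and $v$. Then $c(x,y)=0$, and $N_\Omega(x,y)$ contains $(u,0)$ and $(0,v)$. If $c$ took a negative value, this cone would be the ray generated by $\nabla c(x,y)$, by [16, Corollary 23.7.1]. □

The method of [14] is as follows.

**Algorithm 1.** Fix $\gamma>0$, $l,\rho\in(0,1)$, $\theta\in(0,2)$ and $z^0\in\mathbb R^{n+m}$. At step $k$, choose $\xi^k\in\partial c(z^k)$ and put
$$\Omega_k=\{z\mid c(z^k)+\langle\xi^k,z-z^k\rangle\le0\},\qquad \bar z^k=P_{\Omega_k}(z^k-\alpha_kHz^k),\qquad e^k=z^k-\bar z^k,$$
where $\alpha_k$ is the largest of $\gamma,\gamma l,\gamma l^2,\dots$ for which
$$\alpha_k\langle e^k,He^k\rangle\le(1-\rho)\|e^k\|^2.\tag{1}$$
Stop if $e^k=0$. Otherwise, put
$$g^k=(I-\alpha_kH)e^k,\qquad \gamma_k=\theta\rho\,\frac{\|e^k\|^2}{\|g^k\|^2},\qquad z^{k+1}=z^k-\gamma_kg^k.\tag{2}$$

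If $\Omega^*\ne\emptyset$, the algorithm either stops at a point $z^\infty\in\Omega^*$ or converges to one [14, Proposition 3.2 and Theorem 4.1]. In the first case we continue the sequence as a constant.

Let $R\ge\max\{r,\|z^0-\hat z\|\}$ and $\kappa=R/r$. Let $G>0$ bound the norms of the subgradients of $c$ on $\mathbb B(\hat z,R)$. Some results also use the following Hölder error bound.

**(H3)** There are $q\ge1$ and $\eta\in(0,1]$ such that
$$\frac{c(z)}{GR}\ge\eta\left(\frac{\operatorname{dist}(z,\Omega)}{R}\right)^q\qquad\text{for all }z\in\mathbb B(\hat z,R)\setminus\Omega.$$

**Remark 2.1.** Every semialgebraic $c$ satisfies (H3). This is Łojasiewicz's inequality [3, Corollary 2.6.7] for the continuous semialgebraic functions $c_+$ and $\operatorname{dist}(\cdot,\Omega)$, which have the same zeros on the compact set $\mathbb B(\hat z,R)$.

## 3. Some results on relaxed projection steps

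In this section, we first prove a counting result for sequences of steps, and then establish the properties of Algorithm 1 needed to apply it.

The first lemma is the source of the exponent. Its part (b) is a quantitative form of a classical fact; see [10, Section 10.1].

**Lemma 3.1.** *Let $d\ge1$ and $\kappa'>0$. Let $\bar w,w_0,\dots,w_d$ have norm at most 1, with $\langle w_i,\bar w\rangle\ge1/\kappa'$ for all $i$. Put $\sigma=\max_{i\ne j}\langle w_i,w_j\rangle$. Then:*

*(a) $\sigma\ge\big((d+1)/\kappa'^2-1\big)/d$;*

*(b) if $w_0,\dots,w_d$ are linearly dependent, then $\sigma\ge1/\kappa'^2$.*

**Proof.** Part (a) follows from
$$(d+1)^2/\kappa'^2\le\Big\|\sum w_i\Big\|^2\le d+1+d(d+1)\sigma.$$
For (b), write a nontrivial linear relation as $w=\sum a_iw_i=\sum b_iw_i$, where $(a_i)$ and $(b_i)$ are nonnegative and have disjoint supports. Pairing with $\bar w$ gives $\|w\|\ge\sum a_i/\kappa'$ and $\|w\|\ge\sum b_i/\kappa'$. Thus $w\ne0$, both sums of coefficients are positive, and
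$$\Big(\sum a_i\Big)\Big(\sum b_i\Big)\big/\kappa'^2\le\|w\|^2\le\sigma\Big(\sum a_i\Big)\Big(\sum b_i\Big).\qquad\square$$

**Lemma 3.2.** *Let $\lambda,\Lambda\ge1$, and let $S_1,\dots,S_N,V_1,\dots,V_N$ be positive numbers with $\sum S_i\le2^\Lambda\min S_i$ and $\max V_i\le2^\Lambda\min V_i$. Let $D(i,j)$ be the sum of the $S_h$ with $h$ strictly between $i$ and $j$. Call $i,j$ separated if $D(i,j)\ge\lambda\max\{S_i,S_j\}$. Suppose that*
$$V_i\ge\frac{2D(i,j)}{\lambda S_j}\,V_j\qquad\text{whenever $i<j$ are separated.}\tag{3}$$
*Then $N\le(\lambda+1)(6+2\log\lambda)\Lambda$.*

**Proof.** Inspect the indices in order of nondecreasing $S_i$, and mark an index if it is separated from all those already marked. The marked indices $b_1<\dots<b_{N'}$ are pairwise separated. For $2\le j\le N'$, put
$$D_j=D(b_{j-1},b_j),\qquad \Delta_j=\log\frac{2D_j}{\lambda S_{b_j}}\ge1.$$
Multiplying the inequalities (3) for consecutive marked indices gives
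$$N'-1\le\sum_{j=2}^{N'}\Delta_j\le\Lambda.\tag{4}$$

For each unmarked $i$ there is a marked $b$ with $S_b\le S_i$ and $D(i,b)<\lambda S_i$. Attach $i$ to a nearest such $b$. No marked $b'$ lies between $i$ and $b$. Otherwise $\lambda S_{b'}\le D(b',b)\le D(i,b)<\lambda S_i$, and $b'$ would be a nearer choice.

Let $i_1,\dots,i_p$ be the indices attached to $b$ from one side, listed by increasing distance from $b$. Put $Y_0=S_b$ and $Y_h=Y_{h-1}+S_{i_h}$. Then
$$Y_{h-1}\le S_b+D(b,i_h)\le(\lambda+1)S_{i_h},$$
so $Y_h\ge\big(1+\frac1{\lambda+1}\big)Y_{h-1}\ge2^{1/(\lambda+1)}Y_{h-1}$. Hence $p\le(\lambda+1)\log(Y_p/S_b)$.

To the left of $b_1$ and to the right of $b_{N'}$ we have $Y_p/S_b\le2^\Lambda$. Between $b_{j-1}$ and $b_j$ we have $Y_p\le2D_j$. Therefore
$$N\le N'+2(\lambda+1)\Lambda+(\lambda+1)\sum_{j=2}^{N'}\log\frac{4D_j^2}{S_{b_{j-1}}S_{b_j}}.$$
The $j$th summand equals $2\Delta_j+2\log\lambda+\log(S_{b_j}/S_{b_{j-1}})$. By (4) and telescoping, the sum is at most $(3+2\log\lambda)\Lambda$. Since $N'\le2\Lambda\le(\lambda+1)\Lambda$, the result follows. □

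From now on, an *interval* is a finite set of consecutive integers.

**Proposition 3.1.** *Let $d\ge1$ be an integer, $K,\Lambda\ge1$ and $\sigma\in(0,1]$. For $k$ in an interval $I$, let $p^k,u^k$ be vectors with $\|u^k\|\le1$, and let $s_k,v_k>0$ and $\mu_k\in[0,Ks_k]$. Suppose that the following hold for indices in $I$.*

*(P1) Among any $d+1$ vectors of $\operatorname{conv}\{u^k\mid k\in I\}$, repetitions allowed, some two have inner product at least $\sigma$.*

*(P2) $p^{k+1}=p^k-\mu_ku^k$, and $\sum_{i=j}^{k-1}s_i\le K\big(s_j+\sum_{i=j}^{k-1}\mu_i\big)$ for $j<k$.*

*(P3) If $X=\langle u^k,p^j-p^k\rangle\ge K(s_j+s_k)$, then $v_j\ge v_kX/(Ks_k)$.*

*(P4) $\sum_{k\in I}s_k\le2^\Lambda\min s_k$ and $\max v_k\le2^\Lambda\min v_k$.*

*Then $|I|<(M_0\Lambda)^d$, where $M_0=1+(\lambda+1)(6+2\log\lambda)$ and $\lambda=8K^2/\sigma$.*

**Proof.** For a subinterval $J$, put $U(J)=\operatorname{conv}\{u^k\mid k\in J\}$. Say that $J$ has *rank at most $p$* if among any $p+1$ vectors of $U(J)$, some two have inner product at least $\sigma$. We prove by induction on $p$ that this implies $|J|+1\le(M_0\Lambda)^p$. Only the empty interval has rank at most 0, so the case $p=0$ holds.

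Let $I'$ be a nonempty subinterval of rank at most $p$, where $p\ge1$. Call a subinterval $J\subseteq I'$ *full* if for each $w\in U(I')$ there is $k\in J$ with $\langle u^k,w\rangle\ge\sigma$. If $J$ is not full, some $w\in U(I')$ has inner product less than $\sigma$ with every vector of $U(J)$. Adjoining $w$ to any $p$ vectors of $U(J)$ shows that $J$ has rank at most $p-1$.

Working from the left, cut $I'$ into shortest possible full intervals $J_1,\dots,J_N$ and a remainder that is not full. Each $J_a$ ceases to be full when its last element is removed. The induction hypothesis therefore gives
$$|I'|+1\le(N+1)(M_0\Lambda)^{p-1}.$$
It remains to show that $N+1\le M_0\Lambda$. We apply Lemma 3.2 with $S_a=\sum_{k\in J_a}s_k$ and $V_a=\min_{k\in J_a}v_k$. By (P4), only (3) needs to be checked.

Let $a<b$ be separated and put $D=D(a,b)$, so that $S_a,S_b\le D/\lambda$. Choose $j\in J_a$ with $v_j=V_a$, and put $h=\min J_b$ and $\mu=\sum_{i=j}^{h-1}\mu_i$. By (P2),
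$$\mu\ge\frac DK-\frac D\lambda\ge\frac D{2K},\qquad p^j-p^h=\mu w\quad\text{for some }w\in U(I').$$
Since $J_b$ is full, some $k\in J_b$ satisfies $\langle u^k,w\rangle\ge\sigma$. As $\|p^h-p^k\|\le KS_b$, we get
$$X=\langle u^k,p^j-p^k\rangle\ge\frac{\sigma D}{2K}-\frac{KD}\lambda\ge\frac{2KD}\lambda\ge K(s_j+s_k).$$
Now (P3) gives $V_a\ge v_kX/(Ks_k)\ge2DV_b/(\lambda S_b)$, which is (3). □

We turn to Algorithm 1. Put $K_0=1+\gamma\|H\|$ and
$$p^k=Pz^k,\qquad \delta_k=\|z^k-p^k\|,\qquad s_k=\|e^k\|+\delta_k,$$
$$\zeta^k=z^k-\alpha_kHz^k-\bar z^k,\qquad \mu_k=\gamma_k\|\zeta^k\|.$$
Once the algorithm has stopped, we set $s_k=\mu_k=0$. The arguments below concern the steps actually performed.

By the projection formula for a halfspace, $\zeta^k$ is a nonnegative multiple of $\xi^k$. Since $\Omega\subseteq\Omega_k$,
$$\langle\zeta^k,w-\bar z^k\rangle\le0\qquad\text{for all }w\in\Omega.\tag{5}$$
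Also $g^k=\zeta^k+\alpha_kH\bar z^k$, and hence
$$p^{k+1}=p^k-\gamma_kP\zeta^k.\tag{6}$$

The next lemma refines the contraction estimate of [14].

**Lemma 3.3.** *There are $\tau\in(0,1]$ and $K\ge2(K_0+2)$, depending only on $\|A\|,\gamma,l,\theta,\rho$, such that:*

*(i) $\|z^k-w\|$ is nonincreasing for each $w\in\Omega^*$, and $\tau\sum_ks_k^2+2r\sum_k\mu_k\le R^2$;*

*(ii) $\mu_k\le Ks_k$ and $\frac\tau4s_k\le\delta_k-\delta_{k+1}+(1+\frac8\tau)\mu_k$;*

*(iii) $\sum_{i=j}^{k-1}s_i\le K\big(\delta_j+\sum_{i=j}^{k-1}\mu_i\big)$ for $j<k$, and $\sum_ks_k\le2K\kappa R$.*

**Proof.** Test (1) is passed whenever $\alpha_k\|H\|\le1-\rho$. Hence $\alpha_k\ge\min\{\gamma,l(1-\rho)/\|H\|\}$. By (1), $\langle e^k,g^k\rangle\ge\rho\|e^k\|^2$, so $\rho\|e^k\|\le\|g^k\|\le K_0\|e^k\|$. It follows that
$$\theta\rho/K_0^2\le\gamma_k\le\theta/\rho,\qquad \|z^{k+1}-z^k\|\le2\|e^k\|.\tag{7}$$
Since $\|\zeta^k\|\le\|e^k\|+\gamma\|H\|\delta_k$, we obtain $\mu_k\le(\theta K_0/\rho)s_k$.

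For $w\in L$ we have
$$\langle z^k-w,g^k\rangle=\langle e^k,g^k\rangle+\alpha_k\|B\bar z^k\|^2+\langle\zeta^k,\bar z^k-w\rangle.$$
Using (2), we get
$$\|z^{k+1}-w\|^2\le\|z^k-w\|^2-(2-\theta)\rho\gamma_k\|e^k\|^2-2\gamma_k\alpha_k\|B\bar z^k\|^2-2\gamma_k\langle\zeta^k,\bar z^k-w\rangle.$$
Now $s_k\le2\|e^k\|+\|B\bar z^k\|$, and $\alpha_k,\gamma_k$ are bounded below. So there is $\tau\in(0,1]$, with the stated dependence, such that
$$\|z^{k+1}-w\|^2\le\|z^k-w\|^2-\tau s_k^2-2\gamma_k\langle\zeta^k,\bar z^k-w\rangle\qquad\text{for all }w\in L.\tag{8}$$
By (5), the last inner product is nonnegative for $w\in\Omega^*$. By (5) and (H1), it is at least $r\|\zeta^k\|$ for $w=\hat z$. This proves (i).

Taking $w=p^k$ in (8) gives $\delta_{k+1}^2\le\delta_k^2-\tau s_k^2+2\mu_ks_k$. We distinguish two cases.

*Case 1:* $\mu_k\le\tau s_k/4$. Then $\delta_k^2-\delta_{k+1}^2\ge\tau s_k^2/2$ and $\delta_k+\delta_{k+1}\le2s_k$. Thus $\delta_k-\delta_{k+1}\ge\tau s_k/4$.

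*Case 2:* $\mu_k>\tau s_k/4$. By (7), $\frac\tau4s_k+\delta_{k+1}-\delta_k\le(\frac\tau4+2)s_k\le(1+\frac8\tau)\mu_k$.

This proves (ii). Summation gives the first part of (iii) for $K$ large enough. The second part follows from $\delta_0\le R$ and $\sum\mu_k\le\kappa R/2$. □

In particular, all iterates lie in $\mathbb B(\hat z,R)$. Since $\bar z^k$ and $\hat z$ belong to $\Omega_k$, we have
$$c(z^k)\le\|\xi^k\|s_k\le Gs_k,\qquad c(z^k)\le GR.\tag{9}$$
Call an index $k$ *interior* if $\mathbb B(p^k,K_0\delta_k)\subseteq\Omega$.

**Lemma 3.4.** *(i) If $k$ is interior, then $z^k\in\Omega$, $s_k\le K_0\delta_k$, $\delta_{k+1}\le(1-\tau/4)\delta_k$, and $k+1$ is interior.*

*(ii) If $k$ is not interior, there is a unit vector $\nu^k$ such that, with $u^k=P\nu^k$,*
$$p^{k+1}=p^k-\mu_ku^k,\qquad \langle\nu^k,w-z^k\rangle\le(K_0+1)s_k\quad\text{for all }w\in\Omega.\tag{10}$$
*Moreover, whenever $X=\langle u^k,p^j-p^k\rangle\ge K(s_j+s_k)$, we have*
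$$\operatorname{dist}(z^j,\Omega)\ge\frac X2\ge s_k,\qquad c(z^j)\ge\frac{X}{2s_k}\,c(z^k).\tag{11}$$

**Proof.** (i) Both $z^k$ and $z^k-\alpha_kHz^k=p^k+(I-\alpha_kH)(z^k-p^k)$ lie in $\mathbb B(p^k,K_0\delta_k)\subseteq\Omega\subseteq\Omega_k$. Hence $\zeta^k=0$, $p^{k+1}=p^k$ and $\|e^k\|\le(K_0-1)\delta_k$. The rest follows from Lemma 3.3(ii).

(ii) If $\zeta^k\ne0$ or $c(z^k)>0$, then $\xi^k\ne0$, and we take $\nu^k=\xi^k/\|\xi^k\|$. The inequality in (10) follows from (5) in the first case and from the subgradient inequality in the second.

Otherwise, choose $z\in\mathbb B(p^k,K_0\delta_k)\setminus\Omega$ and a unit vector $\nu^k$ with $\langle\nu^k,w-z\rangle\le0$ for all $w\in\Omega$. The inequality in (10) then follows from $\|z-z^k\|\le(K_0+1)\delta_k$. In every case the equality in (10) follows from (6).

Now let $X\ge K(s_j+s_k)$. Since $p^j-p^k\in L$ and $K\ge2(K_0+2)$,
$$\langle\nu^k,z^j-z^k\rangle\ge X-s_j-s_k\ge X/2+(K_0+1)s_k.$$
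Together with (10), this gives the first part of (11). In particular $c(z^j)>0$, which settles the second part if $c(z^k)\le0$. If $c(z^k)>0$, the subgradient inequality and (9) give
$$c(z^j)\ge\|\xi^k\|X/2\ge c(z^k)X/(2s_k).\qquad\square$$

## 4. A lower bound and a matching rate of convergence

We begin with the lower bound. The function used in it gives different priorities to $d$ supporting halfspaces. A step toward one halfspace increases the violation of those with higher priority, and these must be almost satisfied again before the next such step.

**Theorem 4.1.** *Let (H1) hold and let $z^*\in\Omega^*$. Let $a_1,\dots,a_d\in L\cap N_\Omega(z^*)$ be unit vectors with $\langle a_i,a_j\rangle<0$ for $i\ne j$. Put $t_i(z)=\langle a_i,z-z^*\rangle$ and*
$$c(z)=\max\Big\{t_1(z)_+^{4},\ t_2(z)_+^{4^2},\ \dots,\ t_d(z)_+^{4^d},\ \operatorname{dist}(z,\Omega)^{4^{d+1}}\Big\}.\tag{12}$$
*Then $c$ satisfies (H2) and (H3), and it is semialgebraic if $C$ and $Q$ are.*

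*Let $z^0\in z^*+\operatorname{span}\{a_1,\dots,a_d\}$ be sufficiently close to $z^*$, with $t_i(z^0)>0$ for all $i$. At each step, let $\xi^k$ be the gradient of a term attaining the maximum in (12). Then Algorithm 1 satisfies*
$$\operatorname{dist}(z^k,\Omega)\ge16^{-k^{1/d}}\qquad\text{for all sufficiently large }k.\tag{13}$$
*This remains true if the step lengths $\gamma_k$ in (2) are replaced by arbitrary numbers in $[0,2]$.*

Such starting points exist. Indeed, (H1) gives $\langle a_i,z^*-\hat z\rangle\ge r$, so one may move from $z^*$ along the projection of $z^*-\hat z$ onto $\operatorname{span}\{a_1,\dots,a_d\}$.

**Proof.** The assertions about $c$ follow from (12), because $t_i\le0$ on $\Omega$.

Let $\Pi_i$ be the orthogonal projection onto $\operatorname{span}\{a_1,\dots,a_i\}$. Choose $\beta\ge1$ such that
$$\|\Pi_i(z-z^*)\|\le\beta\max_{j\le i}|t_j(z)|\qquad\text{for all $z$ and $i$.}\tag{14}$$
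We require that $\beta\|z^0-z^*\|^3<1$.

Suppose that $z^k$ satisfies all the conditions imposed on $z^0$. By (14),
$$\operatorname{dist}(z^k,\Omega)^4\le\|z^k-z^*\|^4<\max_it_i(z^k)<1,$$
so the last term in (12) does not attain the maximum. Say that step $k$ has *type $i$* if $\xi^k$ is the gradient of the $i$th term.

Since $z^k$ and $a_i$ lie in $L$, a step of type $i$ has $e^k=g^k=4^{-i}t_i(z^k)a_i$. In Algorithm 1 this gives $\gamma_k=\theta\rho$. For any $\gamma_k\in[0,2]$, we have
$$z^{k+1}=z^k-\omega_kt_i(z^k)a_i,\qquad \omega_k=4^{-i}\gamma_k\in[0,1/2].\tag{15}$$
Put $b=\min_{i\ne j}|\langle a_i,a_j\rangle|$, with $b=1$ if $d=1$. A step of type $i$ has three effects:

- it multiplies $t_i$ by $1-\omega_k$;
- it increases every other $t_j$ by at least $b\,\omega_kt_i(z^k)$;
- for every $j\ge i$, it decreases $\|\Pi_j(z-z^*)\|^2$ by $\omega_k(2-\omega_k)t_i(z^k)^2$.

Thus the conditions imposed on $z^0$ hold at every iterate.

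Choose $T_0>0$ so small that every $T\in(0,T_0]$, with $\Lambda=\log(1/T)$, satisfies
$$\Lambda\ge8,\qquad T^{-1/2}\ge(\Lambda/2)^d,\qquad \beta^4T\le b^2.$$

*Claim.* Let $0<T\le T_0$ and $j<k$. If steps $j,\dots,k-1$ all have type at most $i$, and $t_i(z^j)\ge T$ and $t_i(z^k)\le T^2$, then $k-j\ge(\Lambda/2)^i$.

We prove the claim by induction on $i$. By the choice of $T_0$, we may assume that $k-j<T^{-1/2}$.

Let $j'$ be the last index in $[j,k)$ with $t_i(z^{j'})\ge T$. Then $t_i(z^{j'+1})\ge T/2$. Only steps of type $i$ decrease $t_i$, and $1-\omega\ge4^{-\omega}$ on $[0,1/2]$. Hence the steps $h\in(j',k)$ of type $i$ satisfy
$$\sum\omega_h\ge(\Lambda-1)/2.$$
Call such a step *long* if $\omega_h\ge T^{1/2}$. The other steps contribute less than 1 to the sum, so there are more than $\Lambda-3$ long steps. This proves the claim for $i=1$.

Let $i\ge2$. At least $\Lambda-4\ge\Lambda/2$ of the long steps are followed by another step of type $i$ before $k$. Let $h$ be one of them, let $h'$ be the next step of type $i$, and put $S=t_i(z^h)<T$.

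Since step $h$ has type $i$, we have $t_{i'}(z^h)\le S$ for all $i'\le i$. By (14) and the third effect above, $t_i(z^{h'})\le\beta S$. Since step $h'$ also has type $i$,
$$t_{i-1}(z^{h'})\le(\beta S)^4\le b^2S^3.$$
On the other hand, step $h$ is long, so
$$t_{i-1}(z^{h+1})\ge bT^{1/2}S\ge bS^{3/2}.$$
These inequalities imply $h+1<h'$. The induction hypothesis applies to the steps $h+1,\dots,h'-1$, with $bS^{3/2}\le T$ in place of $T$. It shows that there are at least $(\Lambda/2)^{i-1}$ of them. These sets of steps are disjoint for different $h$, and the claim follows.

Finally, put $T_1=\min\{T_0,t_d(z^0)\}$. If $t_d(z^k)\le T_1^2$, the claim with $i=d$, $j=0$ and $T=t_d(z^k)^{1/2}$ gives $k\ge\big(\frac14\log(1/t_d(z^k))\big)^d$. Therefore, for every $k$,
$$\operatorname{dist}(z^k,\Omega)\ge t_d(z^k)\ge\min\big\{T_1^2,\ 16^{-k^{1/d}}\big\}.\qquad\square$$

The slow convergence does not depend on nonsmoothness or on a poor choice of subgradients.

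**Proposition 4.1.** *In Theorem 4.1, use the step lengths of Algorithm 1. Let $z^0=z^*+sw$, where $w\in\operatorname{span}\{a_1,\dots,a_d\}$ and $\langle a_i,w\rangle>0$ for all $i$. For all but countably many small $s>0$, the function $c$ is differentiable at every iterate. For each such $s$, the same sequence is generated by a continuously differentiable convex function $\tilde c$ with $c\le\tilde c\le2c$.*

**Proof.** For a fixed finite sequence of types, (15) shows that each $t_i(z^k)$ is a fixed positive multiple of $s$. The exponents in (12) are distinct, so two of the first $d$ terms coincide for only finitely many $s$. There are countably many finite sequences of types. Hence, outside a countable set of $s$, exactly one term attains the maximum at each iterate.

Let $\varphi=(\varphi_1,\dots,\varphi_{d+1})$ consist of the cube roots of the terms in (12). These functions are convex and continuously differentiable. Put $\psi=\max_i\varphi_i$, so that $c=\psi^3$.

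Let $m_\delta$ be the convolution of the maximum function on $\mathbb R^{d+1}$ with a smooth symmetric probability density supported in $[-\delta,\delta]^{d+1}$. It is smooth, convex and nondecreasing in each variable, and $\max\le m_\delta\le\max+\delta$. It equals the maximum wherever the largest entry exceeds all the others by at least $2\delta$.

For each $t>0$, only finitely many iterates have $\psi(z^k)\ge t/2$, because $c(z^k)\to0$. Let $\delta(t)>0$ be the minimum of $t/2$ and of half the gaps between the two largest entries of $\varphi(z^k)$ at these iterates. The function $\delta(\cdot)$ is nondecreasing, hence measurable. Define
$$\tilde c(z)=3\int_0^\infty\big(m_{\delta(t)}(\varphi(z))-t\big)_+^2\,dt.$$
The integrand lies between $(\psi(z)-t)_+^2$ and $(\psi(z)-t/2)_+^2$, so $c\le\tilde c\le2c$. The function $\tilde c$ is convex. It is continuously differentiable by differentiation under the integral sign, since $\|\nabla m_\delta\|\le1$.

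By the choice of $\delta(t)$, we have $\tilde c(z^k)=c(z^k)$. Since $\tilde c\ge c$, it follows that $\nabla\tilde c(z^k)=\xi^k$. □

We now establish the upper bound. It holds for every choice of subgradients.

**Theorem 4.2.** *Let (H1) and (H2) hold, and put $d=\min\{n,\lfloor\kappa^2\rfloor\}$. There is a constant $M$, depending only on $\kappa,\|A\|,\gamma,l,\theta,\rho$, such that the following hold for every $\varepsilon\in(0,1/2]$.*

*(i) Every interval of at least $M\log^d(1/\varepsilon)$ indices contains a $k$ with $c(z^k)\le\varepsilon GR$.*

*(ii) If (H3) also holds, then*
$$\|z^k-z^\infty\|\le\varepsilon R\qquad\text{for all }k\ge M\Big(q^2\log\frac1{\eta\varepsilon}\Big)^d.$$

**Proof.** In this proof, "bounded" and $O(\cdot)$ refer to constants with the same dependence as $M$.

First we arrange for (P1) to hold. Choose $\chi\in(0,1/2]$, depending only on $\kappa$, such that $\kappa'=\kappa/(1-\chi)$ satisfies $\kappa'^2<\lfloor\kappa^2\rfloor+1$. Call $k$ *large* if $(K_0+2)s_k>\chi r/2$. By Lemma 3.3(i), the number of large indices is bounded. So is the number of values taken by the nondecreasing sequence
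$$\Big\lfloor\frac2{\chi r}\sum_{i<k}\mu_i\Big\rfloor.$$
Consequently, after the large indices are removed, any interval of noninterior indices splits into a bounded number of intervals on which this sequence is constant. We call these intervals *pieces*.

Let $I$ be a piece and fix $j\in I$. For $k\in I$ we have $s_k\le R$ and $\|p^k-p^j\|\le\chi r/2$. Taking $w=\hat z+r\nu^k$ in (10), we find
$$\langle u^k,p^j-\hat z\rangle=\langle\nu^k,p^j-\hat z\rangle\ge r-(K_0+2)s_k-\|p^k-p^j\|\ge(1-\chi)r.$$
Hence Lemma 3.1 applies to any $d+1$ vectors of $\operatorname{conv}\{u^k\mid k\in I\}\subseteq L$, with $\bar w=(p^j-\hat z)/R$. We use part (a) if $d=\lfloor\kappa^2\rfloor$, and part (b) if $d=n$. In either case (P1) holds on $I$, with some $\sigma\in(0,1]$ depending only on $\kappa$.

Condition (P2) and the bound $\mu_k\le Ks_k$ follow from Lemma 3.3 and (10).

(i) Suppose that $c(z^k)>\varepsilon GR$ throughout an interval. By Lemma 3.4(i), none of its indices is interior. On each of its pieces, put $v_k=c(z^k)/(GR)$. Then (P3) follows from (11).

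By (9), $\varepsilon<v_k\le1$ and $s_k>\varepsilon R$. Lemma 3.3(iii) therefore gives (P4) with $\Lambda=\log(2K\kappa/\varepsilon)$. By Proposition 3.1, each piece has $O(\log^d(1/\varepsilon))$ elements. Adding up the pieces and the large indices proves (i).

(ii) Put $\varepsilon'=\varepsilon/(6\kappa)$ and $\varepsilon_1=\eta\varepsilon'^{\,q}$. Let $j$ be the first index with $s_j<\varepsilon_1R$.

By Lemma 3.4(i), the indices before $j$ consist of an interval of noninterior indices, followed by $O(\log(1/\varepsilon_1))$ interior ones. On each piece of the former, put
$$v_k=\max\Big\{\frac{c(z^k)}{GR},\ \eta\Big(\frac{s_k}R\Big)^q\Big\}\in[\eta\varepsilon_1^q,\,1].$$
Suppose that $i,k$ belong to the piece and $X=\langle u^k,p^i-p^k\rangle\ge K(s_i+s_k)$. By (H3) and the first part of (11),
$$\frac{c(z^i)}{GR}\ge\eta\Big(\frac X{2R}\Big)^q\ge\frac X{2s_k}\,\eta\Big(\frac{s_k}R\Big)^q.$$
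Together with the second part of (11), this proves (P3). Condition (P4) holds with
$$\Lambda=\log\frac{2K\kappa}{\eta\varepsilon_1^q}=O\Big(q^2\log\frac1{\eta\varepsilon}\Big).$$
Proposition 3.1 now gives $j=O(\Lambda^d)$.

It remains to estimate the error. By (9) and (H3), $\operatorname{dist}(z^j,\Omega)\le\varepsilon'R$. Also $\delta_j\le\varepsilon'R$, so $t=\operatorname{dist}(p^j,\Omega)\le2\varepsilon'R$.

The point $(rp^j+t\hat z)/(r+t)$ lies in $L$. It is a convex combination of $P_\Omega(p^j)$ and a point of $\mathbb B(\hat z,r)$, so it belongs to $\Omega^*$. Its distance from $p^j$ is at most $\kappa t$. Thus $\operatorname{dist}(z^j,\Omega^*)\le3\kappa\varepsilon'R$. By Lemma 3.3(i), every $k\ge j$ satisfies
$$\|z^k-z^\infty\|\le2\operatorname{dist}(z^j,\Omega^*)\le\varepsilon R.\qquad\square$$

For an individual problem, the exponent can also be bounded in terms of the normal cone at the limit. This is a partial converse to Theorem 4.1.

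**Corollary 4.1.** *Let (H1)–(H3) hold and let $d\ge1$. Suppose that the cone $P(N_\Omega(z^\infty))$ does not contain $d+1$ nonzero vectors with pairwise nonpositive inner products. Then $\|z^k-z^\infty\|=O(\exp(-bk^{1/d}))$ for some $b>0$.*

**Proof.** If some index is interior, the convergence is linear by Lemma 3.4(i) and (7). Suppose that none is. Since $s_k\to0$, (10) shows that every cluster point of $\{\nu^k\}$ is a unit normal to $\Omega$ at $z^\infty$.

Let $W$ be the image under $P$ of the convex hull of the unit normals at $z^\infty$. This set is compact and convex. By (H1), $\langle w,z^\infty-\hat z\rangle\ge r$ on $W$, so $0\notin W$. By hypothesis, the continuous function $\max_{i\ne j}\langle w_i,w_j\rangle$ is positive on $W^{d+1}$.

By compactness, this function is at least some $\sigma\in(0,1]$ for all tuples drawn from a convex neighborhood of $W$. That neighborhood contains $u^k$ for all $k\ge k_0$, and we may assume that $s_k\le R$ for these $k$. The proof of Theorem 4.2(ii) now applies to the indices $k\ge k_0$, with a single piece. □

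## 5. Examples and the optimal exponent

The first example shows that exponent $n$ occurs for every matrix.

**Example 1** (An arbitrary matrix). Let $w_1,\dots,w_n$ be orthonormal eigenvectors of $A^TA$, with eigenvalues $0\le\lambda_1\le\dots\le\lambda_n$. For $0<\epsilon<1/n$, put $x_i=w_i-\epsilon\sum_{j<i}w_j$ and
$$C=\{x\mid\langle x_i,x\rangle\le0,\ 1\le i\le n\},\qquad Q=\{y\mid\langle Ax_i,y\rangle\le0,\ 1\le i\le n\}.$$
For $\hat x=-\sum_jw_j$, we have
$$\langle x_i,\hat x\rangle=-1+(i-1)\epsilon<0,\qquad \langle Ax_i,A\hat x\rangle=-\lambda_i+\epsilon\sum_{j<i}\lambda_j.$$
The second number is negative unless $\lambda_i=0$, in which case $Ax_i=0$. So (H1) holds.

The vectors $(x_i,Ax_i)$ belong to $L\cap N_\Omega(0)$. For $i<j$ their inner product is
$$-\epsilon(1+\lambda_i)+\epsilon^2\sum_{h<i}(1+\lambda_h)<0.$$
After normalization, Theorem 4.1 applies with $z^*=0$ and $d=n$.

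The second example shows how small $R/r$ can be for a given exponent.

**Example 2** (A slightly narrowed orthant). Let $1\le d\le n$, $A=0$ and $Q=\mathbb R^m$. Let $w_1,\dots,w_d\in\mathbb R^n$ be orthonormal and put $w=\sum_iw_i$. For $0<\epsilon<1/d$, define
$$x_i=\frac{w_i-\epsilon w}{\|w_i-\epsilon w\|},\qquad C=\{x\mid\langle x_i,x\rangle\le0,\ 1\le i\le d\}.$$
The vectors $a_i=(x_i,0)$ belong to $L\cap N_\Omega(0)$. Their pairwise inner products are negative, because $-2\epsilon+d\epsilon^2<0$. Condition (H1) holds with
$$\hat z=(-w,0),\qquad r=\langle x_i,w\rangle=\frac{1-d\epsilon}{\sqrt{1-2\epsilon+d\epsilon^2}}.$$
Theorem 4.1 and Proposition 4.1 apply with $z^*=0$ and $z^0=(sw,0)$. Moreover,
$$\frac{\|z^0-\hat z\|}r=\frac{(1+s)\sqrt d}r\longrightarrow\sqrt d\qquad\text{as }\epsilon,s\to0.$$

We can now identify the optimal exponent.

**Theorem 5.1.** *Let $n,m\ge1$ and $\kappa>1$, and fix any admissible parameters in Algorithm 1. Put $d=\min\{n,\lceil\kappa^2\rceil-1\}$.*

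*(i) If (H1)–(H3) hold with $R=\kappa r$, then $\|z^k-z^\infty\|=O(\exp(-bk^{1/d}))$ for some $b>0$.*

*(ii) There is such an instance, with polyhedral $C,Q$ and semialgebraic $c$, for which $\operatorname{dist}(z^k,\Omega^*)\ge16^{-k^{1/d}}$ for all large $k$. There is also one with polyhedral $C,Q$ and continuously differentiable $c$.*

*In particular, Algorithm 1 converges R-linearly on all the instances in (i) if and only if $n=1$ or $\kappa\le\sqrt2$.*

**Proof.** (i) Unless the algorithm stops at once, (8) gives $\|z^1-\hat z\|<\kappa r$. Put $R'=\max\{r,\|z^1-\hat z\|\}$. Then $R'<\kappa r$, so $\lfloor R'^2/r^2\rfloor\le\lceil\kappa^2\rceil-1$. Condition (H3) holds on the smaller ball, possibly with a smaller $\eta$. Apply Theorem 4.2(ii) to the sequence starting at $z^1$.

(ii) Since $\sqrt d<\kappa$, we can choose $\epsilon$ and $s$ in Example 2 so that $\|z^0-\hat z\|\le\kappa r$, with $s$ outside the countable exceptional set of Proposition 4.1. Theorem 4.1 and Proposition 4.1 then give the two instances.

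The last assertion follows because $d=1$ exactly when $n=1$ or $\kappa^2\le2$. □

Finally, neither (H1) nor (H3) can be omitted from the estimate of the distance.

**Example 3** (The assumptions are needed). Take $A=0$, $Q=\mathbb R^m$ and $y^0=0$.

(a) Let $C=\{0\}\subset\mathbb R^2$ and $c(z)=|x_1|+x_2^2$. Then (H1) fails, although $c$ is semialgebraic. With $\xi^k=(\pm1,2x_2^k,0)$, we have
$$x_2^{k+1}=\Big(1-\frac{2\theta\rho\,c(z^k)}{1+4(x_2^k)^2}\Big)x_2^k.$$
Start close to 0 with $x_2^0\ne0$, so that all these factors lie in $[1/2,1]$. Since $z^k\to0$ by [14, Theorem 4.1], we must have $\sum_kc(z^k)=\infty$. Hence $\sum_k\|z^k\|=\infty$, and no bound $O(\exp(-bk^{1/d}))$ holds.

(b) Let $C=(-\infty,0]$. Put $c(z)=0$ for $x\le0$ and $c(z)=e^{-1/x}$ for $0<x\le1/2$, and continue $c$ along its tangent for $x>1/2$. Then (H1) and (H2) hold, but (H3) fails. For small $x^0>0$ we get $x^{k+1}=x^k-\theta\rho(x^k)^2$, and hence $x^k\sim1/(\theta\rho k)$.

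## 6. Concluding remarks

For strictly feasible problems with a Hölder error bound, the convergence theorem of [14] can be strengthened to the rate $\exp(-bk^{1/d})$ with $d=\min\{n,\lceil R^2/r^2\rceil-1\}$. This value of $d$ cannot be lowered, even for polyhedral sets described by a continuously differentiable function. In the examples the iterates stay on the graph of $A$, so the loss of linear convergence comes entirely from the halfspace relaxation.

We have not optimized the constants, and the infeasible case raised in [14] is not treated here. For an individual problem, Theorem 4.1 needs strictly obtuse normals lying in $L$, whereas Corollary 4.1 counts projected normals and allows right angles. Finding the exact exponent when these two counts differ remains open.
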